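\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{\mathsf a}
\newcommand{\pb}{\mathsf b}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf The Hierarchy of High-Order Langevin Diffusions Is Strict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that raising the order of a Langevin diffusion can shorten its relaxation time by a polynomial factor, and that this happens at every order. For each large $\kappa$ we construct a smooth target, with Poincar\'e constant of order one and Hessian of norm $O(\kappa)$, on which the best isotropic diffusion of order $n+1$ has relaxation time $\Theta(\min_{k\le n}k\kappa^{1/(4k)})$ for every $n$. The upper bound comes from a dimension-free convergence theorem for hierarchical models that does not assume convexity. The lower bound allows the coefficients to be tuned to the target. On a version of Neal's funnel with $d$ latent variables, a third-order diffusion relaxes in time $O(1)$, whereas underdamped Langevin dynamics and Hamiltonian Monte Carlo need time $\Omega(\sqrt d)$ for every friction and every distribution of integration times. All results concern the continuous-time dynamics.
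\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi\propto e^{-U}$ on $\R^d$ are obtained by discretizing a diffusion. Adding a momentum variable turns the first-order Langevin diffusion into a second-order one, and this helps in two ways. The trajectories become easier to discretize~\cite{CCBJ}, and the diffusion itself mixes faster. If $U$ is convex and $\pi$ has Poincar\'e constant $1/m$, the relaxation time drops from $1/m$ to $O(1/\sqrt m)$~\cite{CLW}.

Mou, Ma, Wainwright, Bartlett and Jordan~\cite{Mou} viewed these two diffusions as the start of a hierarchy and asked whether higher orders give further acceleration. They introduced a third-order diffusion and showed that its smoother trajectories improve the dimension dependence for ridge-separable potentials. Later work extended this approach to all orders~\cite{Dang,Mahajan}. These gains come from discretization. At fixed condition number and accuracy, subpolynomial query complexity in the dimension is now known~\cite{OpenAI}.

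The second kind of gain has not been found beyond order two. Eberle and L\"orler~\cite{EL} showed that no lift of the first-order diffusion relaxes faster than order $1/\sqrt m$. Brigati, L\"orler and Wang~\cite{BLW} observed that this applies to the third-order diffusion. For convex potentials, order two is therefore optimal up to a constant. Without convexity, however, the second-order diffusion can be much slower than $1/\sqrt m$, which leaves room for higher orders. The closest result that we know in this setting is that of Wang and Zhu~\cite{WZ}, who find a smaller Eyring--Kramers prefactor at order three for matched parameters. This raises the following question: can a high-order diffusion mix polynomially faster than \emph{every} diffusion of lower order, however the latter is tuned?

We show that it can, at every order, within the isotropic family to which the diffusions of~\cite{Mou} belong. Our main result exhibits, for each large $\kappa$, a single target on which the optimal relaxation times at orders $2,3,4,\ldots$ are, up to constants,
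\[
\kappa^{1/4},\qquad \kappa^{1/8},\qquad \kappa^{1/12},\qquad\ldots
\]
They level off at $\log\kappa$ once the order reaches about $\log\kappa$. The optimal diffusions attach several momenta to the position in parallel, each with its own friction. The chain architecture of~\cite{Mou}, in which noise enters only through the last variable, gains at most a factor proportional to its order on this target.

The upper bound is an instance of a general theorem on hierarchical models. It gives conditions under which one momentum per level restores the square-root rate, although the target is not log-concave. Some structural condition is to be expected, since a log-Sobolev inequality alone does not permit square-root acceleration in the oracle model~\cite{ZS}. The theorem also applies to a version of Neal's funnel~\cite{Neal}, the standard hard example for Hamiltonian Monte Carlo (HMC)~\cite{BG}. There it separates orders two and three by a factor $\sqrt d$.

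Several ingredients come from earlier work. Ceriotti, Bussi and Parrinello~\cite{CBP} used auxiliary momenta to damp harmonic oscillators of many frequencies at once. They numerically optimized the quantity $\omega\tau(\omega)$ that we bound in Proposition~\ref{prop:harm}. Parallel momenta appear in optimization as aggregated momentum~\cite{AggMo}. Our upper bound uses the modified $L^2$ norm of Dolbeault, Mouhot and Schmeiser~\cite{DMS} (see~\cite{FLL} for a sharp second-order version), with a decomposition by scales in the spirit of~\cite{GOVW}. Our lower bound rests on a principle from linear response: fast variables exert a friction on a slow variable that is proportional to their correlation time~\cite{SC}. We prove a form of it that is uniform over diffusions of all orders.

Section~\ref{sec:back} defines the diffusions and the class of targets. Section~\ref{sec:main} states the three theorems and Section~\ref{sec:proofs} proves them, with technical steps placed in the appendices. Section~\ref{sec:disc} discusses limitations and open questions.

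\section{Background and problem formulation}\label{sec:back}

Throughout, $C$ denotes a universal constant that may change from line to line. Norms and inner products are those of $L^2$ of the stationary law, with the Hilbert--Schmidt norm for matrix-valued functions. The Poincar\'e constant $C_P$ of $\pi$ is the best constant in $\operatorname{Var}f\le C_P\|\nabla f\|^2$.

\subsection{Langevin diffusions of arbitrary order}

Let $c\in\R^n$ be a unit vector, and let $\Gamma\in\R^{n\times n}$ satisfy $\Gamma+\Gamma^T\succeq0$. The associated \emph{Langevin diffusion of order $n+1$} has state $(\theta,z_1,\ldots,z_n)\in(\R^d)^{n+1}$ and solves
\begin{equation}\label{eq:sde}
\begin{cases}
\rd\theta=p\,\rd t,\qquad p:=\sum_jc_jz_j,\\[2pt]
\rd z_j=-c_j\nabla U(\theta)\,\rd t-\sum_k\Gamma_{jk}z_k\,\rd t+\sum_k\big[(\Gamma+\Gamma^T)^{1/2}\big]_{jk}\,\rd B_k .
\end{cases}
\end{equation}
It preserves $\pi\otimes N(0,I_{nd})$. These are the constant-coefficient dynamics of~\cite{MCF} with Gaussian auxiliary variables, no noise in $\theta$, and $d\times d$ blocks that are multiples of the identity. We call the last property \emph{isotropy}; it says that the dynamics uses no preferred basis. The condition $|c|=1$ fixes the unit of time. At every order, the stationary velocity $p$ is standard Gaussian and independent of $\theta$.

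The case $n=1$ is the underdamped Langevin diffusion. Two higher-order subfamilies will be important.
\begin{itemize}
\item A \emph{chain} has $c=e_1$ and $\Gamma=J+\gamma e_ne_n^T$, where $\gamma>0$ and $J$ is skew-symmetric and tridiagonal with nonzero superdiagonal entries. After rescaling time and momenta, the diffusion of~\cite{Mou} is a chain with $n=2$.
\item A \emph{parallel diffusion} has $c_j=n^{-1/2}$ and $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_n)$ with all $\gamma_j>0$, so that
\begin{equation}\label{eq:par}
\rd\theta=\frac1{\sqrt n}\sum_jz_j\,\rd t,\qquad
\rd z_j=-\frac1{\sqrt n}\nabla U(\theta)\,\rd t-\gamma_jz_j\,\rd t+\sqrt{2\gamma_j}\,\rd B_j .
\end{equation}
\end{itemize}

\subsection{Relaxation time}

We measure convergence of the position alone, so that a diffusion is not penalized for slow auxiliary variables. The \emph{relaxation time} $\Trel$ is the smallest $T$ such that the stationary process satisfies
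\begin{equation}\label{eq:trel}
|\Corr(f(\theta_0),g(\theta_t))|\le2e^{-t/T}\qquad\text{for all $t\ge0$ and all nonconstant $f,g\in L^2(\pi)$.}
\end{equation}
Equivalently, if the auxiliary variables start as independent standard Gaussians, the $\chi^2$-divergence of the law of $\theta_t$ from $\pi$ is at most $4e^{-2t/T}$ times its initial value.

Since the velocity is standard Gaussian, $\E(f(\theta_t)-f(\theta_0))^2\le t^2\|\nabla f\|^2$. Taking $t=\sqrt{C_P}$ and nearly extremal $f=g$ in~\eqref{eq:trel} gives the bound of~\cite{EL} in the form
\begin{equation}\label{eq:speed}
\Trel\ge\sqrt{C_P}/\log4\ge0.7\sqrt{C_P}.
\end{equation}

\subsection{A class of hierarchical targets}

Split the coordinates into blocks, $\theta=(\theta^1,\ldots,\theta^\ell)$. Let $\pi_i\propto e^{-U_i}$ be the marginal law of $\theta^{\le i}$, so that $U_\ell=U$. Write $A_i=-\Delta+\nabla U_i\cdot\nabla$ and $A=A_\ell$.

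\begin{assumption}\label{ass}
Each $U_i$ is smooth, $U$ tends to infinity at infinity, and $C_P\le1/m$. For each level $i$ there are constants $\omega_i>0$ and $K_i,I_i\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] The conditional law of $\theta^i$ given $\theta^{<i}$ has Poincar\'e constant at most $1/\omega_i^2$.
\item[(b)] Every smooth compactly supported function $\varphi$ of $\theta^{\le i}$ satisfies $\|\nabla^2\varphi\|^2\le2\|A_i\varphi\|^2+K_i\|\nabla\varphi\|^2$.
\item[(c)] For $i\ge2$, the score $S_i=\nabla_{\theta^{<i}}(U_i-U_{i-1})$ has conditional mean zero and conditional covariance at most $I_i\cdot\mathrm{Id}$ given $\theta^{<i}$. We set $S_1=0$ and $I_1=0$.
\end{enumerate}
\end{assumption}

By Bochner's identity $\|\nabla^2\varphi\|^2=\|A_i\varphi\|^2-\ip{\nabla\varphi}{\nabla^2U_i\nabla\varphi}$, condition (b) holds whenever $\nabla^2U_i\succeq-K_i\,\mathrm{Id}$. The constant $I_i$ bounds the Fisher information that level $i$ carries about the levels above it.

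\section{Main results}\label{sec:main}

We first give a convergence guarantee for hierarchical targets, and then two separation theorems.

\subsection{Guarantees for hierarchical targets}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $P_t$ be the semigroup of the parallel diffusion~\eqref{eq:par}, and set
\[
T_*=\frac1{\min_j\gamma_j}+4n\ell\sum_{i=1}^\ell\frac{1+I_i/m}{\omega_i^2}\,\min_j\Big(\gamma_j+\frac{\omega_i^2+K_i}{\gamma_j}\Big).
\]
Then $\|P_tu\|\le2e^{-t/(12T_*)}\|u\|$ for every mean-zero function $u$ of the full state. In particular, $\Trel\le12T_*$.
\end{theorem}

We make three remarks.
\begin{itemize}
\item The bound does not involve the dimension, and the dynamics does not use the decomposition into blocks.
\item For $n=\ell=1$ and the best friction, we recover the second-order bound $O(\sqrt{m+K_1}/m)$ of~\cite{CLW}. It is of order $1/\sqrt m$ only if $K_1=O(m)$.
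\item Take $n=\ell$ and $\gamma_i=\omega_i$. If $\omega_i\ge\sqrt m$, $K_i\le\omega_i^2$ and $I_i\le\omega_i\sqrt m$, then $\Trel\le C\ell^3/\sqrt m$. For fixed $\ell$ and $C_P=1/m$ this is optimal by~\eqref{eq:speed}, even though the negative curvature may be arbitrarily large compared with $m$.
\end{itemize}

\subsection{The optimal relaxation time at each order}

Define
\[
\Lambda_n(\kappa)=\min_{1\le k\le n}k\,\kappa^{1/(4k)} .
\]

\begin{theorem}\label{thm:strict}
For every sufficiently large $\kappa$ there is a smooth potential $U$, in dimension at most $\kappa^{14}$, with $\sup_\theta\|\nabla^2U(\theta)\|_{\mathrm{op}}\le C\kappa$ and $1\le C_P\le C$, such that the following hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] Some diffusion of order $n+1$ has $\Trel\le C\Lambda_n(\kappa)$.
\item[(b)] Every diffusion of order $n+1$ has $\Trel\ge\Lambda_n(\kappa)/C$.
\item[(c)] Every chain of order $n+1$ has $\Trel\ge\kappa^{1/4}/(Cn)$.
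\end{enumerate}
\end{theorem}

For fixed $n$, passing from order $n+1$ to order $n+2$ thus gains a factor of order $\kappa^{1/(4n(n+1))}$. No finite order is optimal up to subpolynomial factors. Part (a) is attained by the explicit frictions $\gamma_j=\kappa^{(2j-1)/(4k)}$, $1\le j\le k$, where $k$ attains the minimum in $\Lambda_n$. The target is a product of two-level models with conditionally i.i.d.\ latent variables. It is not log-concave, and by the second remark above no log-concave target could serve.

\subsection{A separation from Hamiltonian Monte Carlo}

Consider the following version of Neal's funnel, in which the log-scale is bounded:
\begin{equation}\label{eq:funnel}
v\sim N(0,1),\qquad x\mid v\sim N\big(0,\lambda(v)^{-2}I_d\big),\qquad\lambda(v)=\omega e^{\tanh v}.
\end{equation}
A \emph{second-order scheme} is a Markov chain $(\theta^{(k)})$ with the following transition. Draw a pair $(\gamma,t)\in[0,\infty)^2$ from a fixed law, independently of the state. Then draw a fresh Gaussian momentum and run the underdamped diffusion with friction $\gamma$ for time $t$. The case $\gamma=0$ is exact HMC with an arbitrary distribution of integration times.

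\begin{theorem}\label{thm:funnel}
Let $d$ be sufficiently large and let $\omega\ge d$. For the target~\eqref{eq:funnel}:
\begin{enumerate}
\item[(a)] The third-order parallel diffusion with $(\gamma_1,\gamma_2)=(1,\omega)$ has $\Trel\le C$.
\item[(b)] With $F(\theta)=e^{-2\tanh v}$, every stationary second-order scheme satisfies
\[
\Corr\big(F(\theta^{(0)}),F(\theta^{(k)})\big)\ge1-Ck\,\E[t]/\sqrt d\qquad\text{for all }k .
\]
In particular, the underdamped diffusion has $\Trel\ge\sqrt d/C$ for every friction.
\end{enumerate}
\end{theorem}

Here $k\,\E[t]$ is the expected total integration time. Thus randomizing between short and long trajectories, or between small and large frictions, does not reproduce the effect of a second momentum. The rate in (b) is attained: apply Theorem~\ref{thm:upper} with $n=\ell=1$, using the value $K=Cd$ found in Section~\ref{sec:funnel}.

\section{Proofs}\label{sec:proofs}

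Section~\ref{sec:conv} proves Theorem~\ref{thm:upper}. Section~\ref{sec:strict} reduces Theorem~\ref{thm:strict} to two propositions, which are proved in Appendices~\ref{app:drag} and~\ref{app:harm}. Section~\ref{sec:funnel} proves Theorem~\ref{thm:funnel}.

\subsection{Exponential convergence of parallel diffusions}\label{sec:conv}

Write $\nabla_j=\nabla_{z_j}$ and $\nabla_j^*w=z_j\cdot w-\operatorname{div}_{z_j}w$. The generator of~\eqref{eq:par} is
\[
\cL=\mathcal T-\sum_j\gamma_j\nabla_j^*\nabla_j,\qquad
\mathcal T=p\cdot\nabla_\theta-n^{-1/2}\nabla U\cdot\sum_j\nabla_j ,
\]
and its adjoint $\cL^*$ is obtained by changing the sign of $\mathcal T$.

\begin{lemma}\label{lem:core}
If $U$ is smooth and tends to infinity, then $C_c^\infty$ is a core for $\cL$. Hence every $u\in\operatorname{Dom}\cL$ satisfies $-\ip{\cL u}u=\cD(u):=\sum_j\gamma_j\|\nabla_ju\|^2$.
\end{lemma}

The proof is in Appendix~\ref{app:core}. We also use the fact that each $A_i$ is essentially self-adjoint on $C_c^\infty$~\cite[Section 3.2]{BGL}. Consequently Assumption~\ref{ass}(b) extends to $\operatorname{Dom}A_i$. For mean-zero $f(\theta)$, put $\|f\|_{-1}=\sup_\varphi\ip f\varphi/\|\nabla\varphi\|$, so that $\|f\|_{-1}\le\|f\|/\sqrt m$.

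The next proposition lets each momentum handle a separate part of the solution of the Poisson equation $A\varphi=f$.

\begin{proposition}\label{prop:dms}
Under Assumption~\ref{ass}, let $\Phi_1,\ldots,\Phi_n$ be linear maps from the mean-zero functions in $L^2(\pi)$ to $\operatorname{Dom}A$, with $\sum_jA\Phi_jf=f$. Suppose that $T\ge1/\min_j\gamma_j$ and that, for all such $f$,
\begin{equation}\label{eq:cond}
n\sum_j\big(\gamma_j\|\nabla\Phi_jf\|^2+\gamma_j^{-1}\|\nabla^2\Phi_jf\|^2\big)\le T\|f\|^2,\qquad
n\sum_j\gamma_j^{-1}\|\nabla\Phi_jf\|^2\le T\|f\|_{-1}^2 .
\end{equation}
Then $\|P_tu\|^2\le3e^{-t/(6T)}\|u\|^2$ for all mean-zero $u$.
\end{proposition}

\begin{proof}
For $\varphi\in C_c^\infty(\R^d)$, direct calculation gives
\[
\cL^*(z_j\cdot\nabla\varphi)+\nabla_j^*\big(\gamma_j\nabla\varphi+\nabla^2\varphi\,p\big)=n^{-1/2}A\varphi .
\]
By approximation, for $u\in\operatorname{Dom}\cL$ and $\varphi\in\operatorname{Dom}A$,
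\begin{equation}\label{eq:key}
\sqrt n\,\ip{\cL u}{z_j\cdot\nabla\varphi}=\ip u{A\varphi}-\sqrt n\,\ip{\nabla_ju}{\gamma_j\nabla\varphi+\nabla^2\varphi\,p}.
\end{equation}
Note that $\|\gamma_j\nabla\varphi+\nabla^2\varphi\,p\|^2=\gamma_j^2\|\nabla\varphi\|^2+\|\nabla^2\varphi\|^2$.

Let $u=P_tu_0$, with $u_0\in\operatorname{Dom}\cL$ of mean zero. Let $\Pi$ be conditional expectation given $\theta$, and write $\rho=\Pi u$ and $\cD=\cD(u)$. We have $\sum_j\|\nabla_ju\|^2\le T\cD$. The Gaussian Poincar\'e inequality and the identity $\ip{\cL u}\varphi=-n^{-1/2}\sum_j\ip{\nabla_ju}{\nabla\varphi}$ then give
\begin{equation}\label{eq:micro}
\|u-\rho\|^2\le T\cD,\qquad\|\Pi\cL u\|_{-1}^2\le T\cD .
\end{equation}

Define $\mathcal C=\sqrt n\sum_j\ip u{z_j\cdot\nabla\Phi_j\rho}$. The functions $z_j\cdot\nabla\Phi_j\rho$ are orthogonal, so~\eqref{eq:cond} implies $|\mathcal C|\le T\|u\|^2$. Differentiating in time,
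\[
\mathcal C'=\sqrt n\sum_j\ip{\cL u}{z_j\cdot\nabla\Phi_j\rho}+\sqrt n\sum_j\ip{\nabla_ju}{\nabla\Phi_j\Pi\cL u}.
\]
By~\eqref{eq:key}, \eqref{eq:cond} and Cauchy--Schwarz, the first term is at least $\|\rho\|^2-\sqrt{T\cD}\,\|\rho\|$. By~\eqref{eq:cond} and~\eqref{eq:micro}, the second is at least $-T\cD$. Hence
\[
\mathcal C'\ge\tfrac12\|\rho\|^2-\tfrac32T\cD\ge\tfrac12\|u\|^2-2T\cD .
\]
The functional $\mathcal E=\|u\|^2-\mathcal C/(2T)$ lies between $\frac12\|u\|^2$ and $\frac32\|u\|^2$. It satisfies $\mathcal E'\le-\cD-\|u\|^2/(4T)\le-\mathcal E/(6T)$. Gr\"onwall's lemma and density finish the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Let $\E_i$ denote conditional expectation given $\theta^{\le i}$. If $\varphi$ is a smooth compactly supported function of $\theta^{<i}$, then
\begin{equation}\label{eq:nest}
A_i\varphi=A_{i-1}\varphi+S_i\cdot\nabla\varphi .
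\end{equation}
The right side is in $L^2$ by Assumption~\ref{ass}(c), so $\varphi\in\operatorname{Dom}A_i$ by essential self-adjointness. Taking closures shows that $\operatorname{Dom}A_{i-1}\subset\operatorname{Dom}A_i$ and that~\eqref{eq:nest} holds on $\operatorname{Dom}A_{i-1}$.

Given a mean-zero $f$, we solve the Poisson equation for each marginal. This is possible because each $\pi_i$ inherits the Poincar\'e inequality from $\pi$. Set
\[
\varphi_0=0,\qquad\varphi_i=A_i^{-1}\E_if,\qquad\delta_i=\varphi_i-\varphi_{i-1}.
\]
Since $\|\nabla\varphi_i\|^2=\ip f{\varphi_i}$, we have $\|\nabla\varphi_i\|\le\|f\|_{-1}$, and so $\|\nabla\delta_i\|\le2\|f\|_{-1}$. By~\eqref{eq:nest},
\[
h_i:=A_i\delta_i=\E_if-\E_{i-1}f-S_i\cdot\nabla\varphi_{i-1}.
\]
Assumption~\ref{ass}(c) gives $\E_{i-1}h_i=0$ and $\|h_i\|^2\le2(1+I_i/m)\|f\|^2$. By Assumption~\ref{ass}(a),
\[
\|\nabla\delta_i\|^2=\ip{h_i}{\delta_i-\E_{i-1}\delta_i}\le\|h_i\|\,\|\nabla\delta_i\|/\omega_i .
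\]
Together with Assumption~\ref{ass}(b), this yields
\[
\|\nabla\delta_i\|^2\le\|h_i\|^2/\omega_i^2,\qquad\|\nabla^2\delta_i\|^2\le(2+K_i/\omega_i^2)\|h_i\|^2 .
\]

Assign level $i$ to an index $j(i)$ attaining the minimum in the definition of $T_*$, and put $\Phi_jf=\sum_{i:j(i)=j}\delta_i$. Then $\sum_jA\Phi_jf=A\varphi_\ell=f$. Each $\Phi_jf$ has at most $\ell$ terms. The two left sides in~\eqref{eq:cond} are therefore at most
\[
2n\ell\sum_i\Big(1+\frac{I_i}m\Big)\Big(\frac{\gamma_{j(i)}}{\omega_i^2}+\frac{2+K_i/\omega_i^2}{\gamma_{j(i)}}\Big)\|f\|^2
\qquad\text{and}\qquad
4n\ell\sum_i\frac{\|f\|_{-1}^2}{\gamma_{j(i)}} .
\]
So Proposition~\ref{prop:dms} applies with $T=T_*$.\qed

\medskip
Both of our examples have two levels $(v,x)$ with $v\sim N(0,1)$. For such targets, conditions (a) and (c) already control $C_P$. Indeed, $\bar f=\E[f\mid v]$ has derivative $\E[\partial_vf\mid v]-\Cov(f,S_2\mid v)$, so $\|\bar f'\|\le\|\partial_vf\|+\sqrt{I_2}\,\|\nabla_xf\|/\omega_2$. Since $\operatorname{Var}f\le\|\bar f'\|^2+\|\nabla_xf\|^2/\omega_2^2$, we obtain
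\begin{equation}\label{eq:twolevel}
1\le C_P\le2+(1+2I_2)/\omega_2^2 ,
\end{equation}
where the lower bound comes from $f=v$.

\subsection{Proof of Theorem~\ref{thm:strict}}\label{sec:strict}

\subsubsection{The target and the upper bound}

Put $\varepsilon=\kappa^{-6}$ and $\beta(v)=\frac12\sin(2\varepsilon v)$. For $\omega\in[1,\sqrt\kappa]$, let $N=\lceil\omega/\varepsilon^2\rceil$ and $a^2=\varepsilon^2N$, so that $\omega\le a^2\le2\omega$. Let $\pi^\omega$ be the following law of $(v,x,y)\in\R\times\R^N\times\R$:
\begin{itemize}
\item $v\sim N(0,1)$;
\item given $v$, the variables $\xi_i=\omega x_i$ are i.i.d.\ with density proportional to $\exp(-\xi^2/2+\beta(v)\cos\xi)$;
\item $y\sim N(0,\omega^{-2})$, independently of $(v,x)$.
\end{itemize}
With $\Psi(\beta)=\log\E e^{\beta\cos Z}$ for $Z\sim N(0,1)$, the potential is
\[
U^\omega=\frac{v^2}2+N\Psi(\beta(v))+\sum_{i=1}^N\Big(\frac{\xi_i^2}2-\beta(v)\cos\xi_i\Big)+\frac{\omega^2y^2}2 .
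\]
The target of Theorem~\ref{thm:strict} is the product of the laws $\pi^\omega$ over the grid
\[
\mathcal G=\big\{\omega\in[1,\sqrt\kappa]:\ \omega^2=(1+\tfrac1{12\kappa})^i\text{ for an integer }i\ge0\big\}.
\]
There are $O(\kappa\log\kappa)$ factors, each of dimension $O(\kappa^{12.5})$. Under any diffusion~\eqref{eq:sde} the factors evolve independently, with the same $(c,\Gamma)$.

We have $|\beta|\le\frac12$, $|\beta'|\le\varepsilon$ and $|\beta''|\le2\varepsilon^2$. It follows that
\[
|\partial_v^2U^\omega|\le1+Ca^2,\qquad|\partial_v\nabla_xU^\omega|\le a\omega,\qquad
\tfrac12\omega^2\,\mathrm{Id}\preceq\nabla^2_{(x,y)}U^\omega\preceq\tfrac32\omega^2\,\mathrm{Id} .
\]
Hence $\|\nabla^2U^\omega\|_{\mathrm{op}}\le C\omega^2\le C\kappa$. Take $v$ as the first level and $(x,y)$ as the second. The score is $S_2=-\beta'(v)Y$, where $Y=\sum_i(\cos\xi_i-\Psi'(\beta(v)))$. Assumption~\ref{ass} therefore holds with
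\[
\omega_1=1,\quad K_1=0,\qquad\omega_2^2=\omega^2/2,\quad K_2=C\omega^2,\quad I_2=2\omega ,
\]
and~\eqref{eq:twolevel} gives $1\le C_P\le C$. The Hessian and Poincar\'e bounds pass to the product.

Fix $k\le n$, put $r=\kappa^{1/(4k)}$, and take the parallel diffusion with $k$ momenta and $\gamma_j=r^{2j-1}$. Every point of $[1,\sqrt\kappa]$ is within a factor $r$ of some $\gamma_j$. For each factor, Theorem~\ref{thm:upper} gives
\[
T_*\le1+Ck\Big(r+\frac{1+\omega}{\omega^2}\cdot r\omega\Big)\le Ckr .
\]
The norm of a product Markov semigroup on mean-zero functions is the largest of the corresponding norms of its factors. So $\Trel\le Ckr$ for the product. Adding $n-k$ uncoupled momenta does not change the position process, and part (a) follows.

\subsubsection{Roadmap for the lower bounds and two key results}

Fix any diffusion~\eqref{eq:sde}. Let $\varrho_\omega(t)$ be the stationary autocorrelation of its position when the target is the one-dimensional Gaussian $N(0,\omega^{-2})$. Define
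\[
\tau(\omega)=\int_0^\infty\varrho_\omega(t)^2\,\rd t,\qquad\mu(s)=c^T(s+\Gamma)^{-1}c .
\]
Since $\Gamma+\Gamma^T\succeq0$, we have $\re\mu(s)>0$ for $\re s>0$. Also $s\mu(s)\to1$ as $s\to\infty$. The function $\varrho_\omega$ is the position component of the noiseless linear system started from $(\theta,z)=(1,0)$, so its Laplace transform is
\begin{equation}\label{eq:laplace}
\hat\varrho_\omega(s)=\frac1{s+\omega^2\mu(s)} .
\end{equation}
Moreover $\varrho_\omega(0)=1$, $\varrho_\omega'(0)=0$ and $|\varrho_\omega''(t)|=\omega^2|\E[p_0p_t]|\le\omega^2$. In particular,
\begin{equation}\label{eq:half}
\omega\tau(\omega)\ge\tfrac12 .
\end{equation}

The first result says that the latent variables of $\pi^\omega$ exert a friction of order at least $\omega\tau(\omega)$ on $v$.

\begin{proposition}\label{prop:drag}
Let $s=\kappa^{-2}$ and $\omega\in[1,\sqrt\kappa]$. Every stationary diffusion~\eqref{eq:sde} with target $\pi^\omega$ satisfies
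\[
\int_0^\infty e^{-st}\,\E[v_0v_t]\,\rd t\ \ge\ \frac12\min\Big\{\frac\omega{2e}\int_0^\infty e^{-st}\varrho_\omega(t)^2\,\rd t,\ \kappa^2\Big\}-\frac C\kappa .
\]
The constant does not depend on $n$, $c$ or $\Gamma$.
\end{proposition}

The second says that $n$ momenta cannot make this friction small at all scales.

\begin{proposition}\label{prop:harm}
Let $\kappa\ge2$. If a diffusion of order $n+1$ satisfies $\omega\tau(\omega)\le R$ for all $\omega\in[1,\sqrt\kappa]$, then $R\ge\Lambda_n(\kappa)/50$. If the diffusion is a chain, then $R\ge\kappa^{1/4}/(10n)$.
\end{proposition}

\subsubsection{Proof of parts (b) and (c)}

Let $T=\Trel$. By~\eqref{eq:speed}, $T\ge0.7$. We may assume $T\le\kappa^{1/4}$, since otherwise both claims hold.

Let $\omega\in\mathcal G$. By~\eqref{eq:trel}, the left side in Proposition~\ref{prop:drag} is at most $2T$. For large $\kappa$, the minimum there is thus at most $4T+1\le6T<\kappa^2$, and so
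\[
\omega\int_0^\infty e^{-st}\varrho_\omega^2\,\rd t\le12eT .
\]
The coordinate $y$ of this factor has autocorrelation $\varrho_\omega$, so $|\varrho_\omega(t)|\le2e^{-t/T}$. Removing the weight $e^{-st}$ therefore increases the integral by at most $s\int_0^\infty t\varrho_\omega^2\,\rd t\le sT^2\le T/\omega$. We conclude that $\omega\tau(\omega)\le34T$ on $\mathcal G$.

We now pass from the grid to the whole interval. Landau's inequality $\sup|f'|^2\le4\sup|f|\sup|f''|$, applied on $[t,\infty)$, gives $|\varrho_\omega'(t)|\le2\sqrt2\,\omega e^{-t/(2T)}$. Hence, for every complex $s$ with $\re s>0$,
\[
|\omega^2\mu(s)\hat\varrho_\omega(s)|=|1-s\hat\varrho_\omega(s)|\le\int_0^\infty|\varrho_\omega'|\,\rd t\le6\omega T\le6\kappa .
\]
If $\omega^2\le\tilde\omega^2\le(1+\frac1{12\kappa})\omega^2$, then~\eqref{eq:laplace} gives
\[
|\hat\varrho_{\tilde\omega}|=\frac{|\hat\varrho_\omega|}{|1+(\tilde\omega^2-\omega^2)\mu\hat\varrho_\omega|}\le2|\hat\varrho_\omega|
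\]
on the right half-plane. By Plancherel's theorem, $\tau(\tilde\omega)\le4\tau(\omega)$. Thus $\tilde\omega\tau(\tilde\omega)\le272T$ for all $\tilde\omega\in[1,\sqrt\kappa]$, and Proposition~\ref{prop:harm} yields (b) and (c).\qed

\subsection{Proof of Theorem~\ref{thm:funnel}}\label{sec:funnel}

Write $b(v)=\tanh v$, so that $U=v^2/2+\lambda^2|x|^2/2-d\,b(v)$.

\paragraph{Part (a).} Take $v$ and $x$ as the two levels. Then $\omega_1=1$, $K_1=0$ and $\omega_2=\omega/e$. The score is $b'(v)(\lambda^2|x|^2-d)$, so $I_2=2d$, and~\eqref{eq:twolevel} gives $C_P\le C$.

It remains to check Assumption~\ref{ass}(b). For $(w_0,w)\in\R\times\R^d$, the quadratic form of $\nabla^2U$ is
\[
w_0^2\big(1+(b''+2b'^2)\lambda^2|x|^2-db''\big)+4w_0b'\lambda^2x\cdot w+\lambda^2|w|^2\ \ge\ -C(d+\lambda^2|x|^2)\,w_0^2 .
\]
For a standard Gaussian $\xi\in\R^d$, integration by parts gives $\E[|\xi|^2h^2]\le2d\,\E h^2+4\E|\nabla h|^2$. Apply this conditionally on $v$, with $\xi=\lambda x$ and $h=\partial_v\varphi$. Bochner's identity then yields
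\[
\|\nabla^2\varphi\|^2\le\|A\varphi\|^2+Cd\|\nabla\varphi\|^2+C\omega^{-2}\|\nabla^2\varphi\|^2 .
\]
For large $d$ the last term can be absorbed, so we may take $K_2=Cd$. Theorem~\ref{thm:upper} gives $T_*\le C(1+d/\omega)\le C$.

\paragraph{Part (b).} Consider the stationary underdamped diffusion with friction $\gamma$, and let $p_x$ be the momentum of $x$. The force on $x$ is parallel to $x$. The Hamiltonian flow therefore conserves the normalized squared angular momentum
\[
G=(\omega/d)^2\big(|x|^2|p_x|^2-(x\cdot p_x)^2\big).
\]
The ratio $d^2G/F$ is a product of independent $\chi^2_d$ and $\chi^2_{d-1}$ variables, and $|\nabla_pG|^2=4(\omega/d)^2|x|^2G$. Hence
\[
\|G-F\|^2\le C/d,\qquad\|\nabla_pG\|^2\le C/d .
\]

Let $\gamma>0$. For $H\in\{F,G\}$, put $e_H=\ip{H-P_tH}H=\frac12\E(H_t-H_0)^2$. By Lemma~\ref{lem:core},
\[
\gamma\int_0^t\|\nabla_pP_rH\|^2\,\rd r=\tfrac12\big(\|H\|^2-\|P_tH\|^2\big)\le e_H .
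\]
We have $-\cL^*H=\nabla_p^*w_H$, with $w_F=\nabla F$ and $w_G=\gamma\nabla_pG$. Therefore
\[
e_H=\int_0^t\ip{\nabla_pP_rH}{w_H}\,\rd r\le\sqrt{te_H/\gamma}\,\|w_H\| .
\]
This gives $e_F\le Ct/\gamma$ and $e_G\le C\gamma t/d$. The second bound also holds for $\gamma=0$. Combining these with $e_F\le Ct^2$ and the bound on $\|G-F\|$, we get
\[
e_F\le C\min\Big\{t^2,\ \frac t\gamma,\ \frac{1+\gamma t}d\Big\}\le\frac{Ct}{\sqrt d} .
\]
For the last step, use the first entry if $t\le d^{-1/2}$, the second if $\gamma\ge\sqrt d$, and the third otherwise.

Reversing time in the underdamped diffusion amounts to flipping the momentum. The transition operator $\mathcal K$ of a second-order scheme is thus self-adjoint on $L^2(\pi)$. Since $1-r^k\le k(1-r)$ for $r\in[-1,1]$,
\[
\ip F{(\mathrm{Id}-\mathcal K^k)F}\le k\ip F{(\mathrm{Id}-\mathcal K)F}\le Ck\,\E[t]/\sqrt d .
\]
Dividing by $\operatorname{Var}F$, which is a universal constant, proves the correlation bound. The bound on $\Trel$ follows from the case $k=1$ with $t$ a small multiple of $\sqrt d$.\qed

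\section{Discussion}\label{sec:disc}

Higher order can accelerate the diffusion itself, apart from any effect on discretization. In a hierarchical model, the top-level parameter needs weak friction in order to move ballistically. The latent variables need strong friction, since otherwise they drag on that parameter. A single friction must compromise between the two, whereas parallel momenta supply both.

The results have three limitations. First, they concern continuous time and $\chi^2$-divergence, so they are not gradient-complexity bounds from a cold start. Second, the lower bounds assume isotropy. They do not cover friction matrices fitted to the target or depending on the position~\cite{Chak,LW}, or state-dependent integration times. Third, we made no attempt to minimize the dimension in Theorem~\ref{thm:strict}. Natural next steps are an entropy version of Theorem~\ref{thm:upper} and a discretization that retains its rate.

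\appendix

\section{Proof of Proposition~\ref{prop:drag}}\label{app:drag}

Let $\cL$ be the generator of~\eqref{eq:sde} for the target $\pi^\omega$. The left side of the proposition is $\ip{(s-\cL)^{-1}v}v$. We estimate it by constructing an approximate solution of the resolvent equation.

\subsection{A corrector for one latent variable}

When $\beta=0$, a latent variable $\xi$ and its auxiliary variables $z\in\R^n$ follow a linear diffusion with stationary law $N(0,I_{n+1})$. Denote its generator, semigroup and stationary expectation by $\cL_0$, $P^0_t$ and $\E^0$. The symmetric part of its drift matrix is negative semidefinite, so $P_t^0$ does not increase Lipschitz constants.

Put $h(\xi)=\cos\xi-\Psi'(0)$ and $\sigma^2=\E^0h^2=\Psi''(0)$. Define
\[
q=\int_0^\infty e^{-st}P^0_th\,\rd t,\qquad g=\omega h'(\xi)\,c\cdot\nabla_zq,\qquad M=\E^0[qh].
\]
Then $q$ is smooth with bounded derivatives, $(s-\cL_0)q=h$ and $\E^0q=0$. For every choice of $(n,c,\Gamma)$,
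\begin{equation}\label{eq:unif}
|q|\le2/s,\qquad|g|\le\omega/s .
\end{equation}
Gaussian integration by parts and the identity $\cL_0^*h=-\omega(c\cdot z)h'$ give
\begin{equation}\label{eq:meang}
\E^0g=\E^0[\omega(c\cdot z)h'q]=-\E^0[h\cL_0q]=\sigma^2-sM .
\end{equation}
Standard Gaussians $Z,Z'$ with correlation $\varrho$ satisfy $\Cov(\cos Z,\cos Z')=(\cosh\varrho-1)/e\ge\varrho^2/(2e)$. Hence
\begin{equation}\label{eq:M}
M\ge\frac1{2e}\int_0^\infty e^{-st}\varrho_\omega(t)^2\,\rd t .
\end{equation}

\subsection{Summing over the latent variables}

Write $q_i,h_i,g_i$ for these functions evaluated at the $i$th latent variable and its auxiliary variables, and let $Q=\sum_iq_i$. The force on $x_i$ is $-\omega\xi_i+\beta\omega h'(\xi_i)$, where $\beta=\beta(v)$. Therefore
\begin{equation}\label{eq:LQ}
(s-\cL)Q=\sum_ih_i-\beta\sum_ig_i .
\end{equation}

Put $\delta=\varepsilon\omega^2/s\le\kappa^{-3}$. Below, $O(\delta)$ denotes a term of $L^2$ norm at most $C\delta$. We use three elementary facts.
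\begin{itemize}
\item We have $|\beta|\le\varepsilon|v|$, $|\beta-\varepsilon v|\le\varepsilon^2v^2$ and $|\beta'-\varepsilon|\le2\varepsilon^2|v|$.
\item For bounded $f(\xi,z)$, the conditional mean $\E[f_i\mid v]$ differs from $\E^0f+\beta\,\E^0[fh]$ by at most $C\beta^2\sup|f|$.
\item The conditional variance of $\sum_if_i$ given $v$ is at most $N\sup|f|^2$.
\end{itemize}
Recall that $\varepsilon^2N=a^2\le2\omega$ and $\partial_vU^\omega=v-\beta'Y$. Using~\eqref{eq:unif} and~\eqref{eq:meang}, we obtain
\begin{align*}
\varepsilon\sum_ih_i&=\varepsilon Y+\varepsilon N\big(\Psi'(\beta)-\Psi'(0)\big)=v-\partial_vU^\omega+a^2\sigma^2v+O(\delta),\\
\varepsilon\beta\sum_ig_i&=a^2(\sigma^2-sM)\,v+O(\delta),\\
\ip{\varepsilon Q}v&=a^2M+O(\delta).
\end{align*}
Indeed, the errors in these three lines are at most $C(\varepsilon^2\sqrt N+\varepsilon^3N)$, $C(\varepsilon^2\sqrt N+\varepsilon^3N)\omega/s$ and $C\varepsilon^3N/s$. Substituting the first two lines into~\eqref{eq:LQ} gives
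\begin{equation}\label{eq:LQ2}
(s-\cL)(\varepsilon Q)=(1+sa^2M)\,v-\partial_vU^\omega+O(\delta).
\end{equation}

\subsection{Obtaining the final bound}

Let $z^v\in\R^n$ be the auxiliary variables of the coordinate $v$. Put $\eta=1/\mu(s)>0$ and $w=\eta(s+\Gamma^T)^{-1}c$, so that $w\cdot c=1$. From~\eqref{eq:sde} we have the exact identity
\[
(s-\cL)(\eta v+w\cdot z^v)=s\eta\,v+\partial_vU^\omega .
\]
Set $u=\eta v+w\cdot z^v+\varepsilon Q$ and $\Theta=\eta+a^2M$. Adding~\eqref{eq:LQ2} gives
\[
(s-\cL)u=(1+s\Theta)\,v+O(\delta),\qquad\ip uv=\Theta+O(\delta).
\]
The function $u$ is smooth with bounded derivatives, so it lies in $\operatorname{Dom}\cL$ by It\^o's formula. The resolvent has norm at most $1/s$. It follows that
\[
\ip{(s-\cL)^{-1}v}v\ge\frac\Theta{1+s\Theta}-\frac{C\delta}s\ge\frac12\min\{a^2M,1/s\}-\frac C\kappa .
\]
Since $a^2\ge\omega$, inequality~\eqref{eq:M} completes the proof.\qed

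\section{Proof of Proposition~\ref{prop:harm}}\label{app:harm}

Define $\psi(\omega)=1/(\omega^2\tau(|\omega|))$ for real $\omega\ne0$. The hypothesis says that
\begin{equation}\label{eq:psilow}
\psi(\omega)\ge\frac1{R|\omega|}\qquad\text{for }1\le|\omega|\le\sqrt\kappa .
\end{equation}
We show that $\psi$ is a rational function of low degree and that its integral is bounded. These two facts limit the range on which~\eqref{eq:psilow} can hold.

\subsection{Rationality}

Write $\mu=\pa/\pb$ in lowest terms, with $\pb$ monic of degree $k\le n$, and put $\alpha=\omega^2$. By~\eqref{eq:laplace}, $\hat\varrho_\omega=\pb/\chi_\alpha$ in lowest terms, where $\chi_\alpha(s)=s\pb(s)+\alpha\pa(s)$. For $\alpha>0$ this polynomial has no root with positive real part. Moreover $\tau(\omega)<\infty$ exactly when it has no root on the imaginary axis.

Consider the linear map
\[
\mathcal M_\alpha y=\chi_\alpha(s)y(-s)+\chi_\alpha(-s)y(s)
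\]
from polynomials of degree at most $k$ to even polynomials of degree at most $2k$. In the monomial bases it is a square matrix of size $k+1$ whose entries are affine in $\alpha$. Let $D(\alpha)$ be its determinant.

For complex $\alpha$, we have $D(\alpha)=0$ exactly when $\chi_\alpha(s)$ and $\chi_\alpha(-s)$ have a common root. Indeed, every element of the image vanishes at a common root. If there is none, then $\mathcal M_\alpha y=0$ forces $\chi_\alpha$ to divide $y$, so $y=0$. Thus $D(0)=0$, and for $\alpha>0$ we have $D(\alpha)\neq0$ exactly when $\tau(\omega)<\infty$. By hypothesis, $D$ is not identically zero.

When $\alpha>0$ and $D(\alpha)\ne0$, solve $\mathcal M_\alpha y=\pb(s)\pb(-s)$. Then $|\hat\varrho_\omega|^2=2\re(y/\chi_\alpha)$ on the imaginary axis. By Plancherel's theorem and contour integration, $\tau(\omega)$ equals the coefficient of $s^k$ in $y$. Cramer's rule gives
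\begin{equation}\label{eq:cramer}
\tau(\omega)=P(\alpha)/D(\alpha),\qquad\deg P\le n .
\end{equation}
Since $D(\alpha)/\alpha$ is a polynomial, $\psi$ agrees, apart from finitely many points, with an even rational function whose denominator has degree at most $2n$. We identify $\psi$ with that function.

\subsection{A sum rule}

We claim that
\begin{equation}\label{eq:sum}
\int_\R\psi(\omega)\,\rd\omega\le4\pi .
\end{equation}
When $\tau(\omega)<\infty$, we have $\int_\R\re\hat\varrho_\omega(i\nu)\,\rd\nu=\pi$ and $\int_\R|\hat\varrho_\omega(i\nu)|^2\,\rd\nu=2\pi\tau(\omega)$. By Cauchy--Schwarz,
\[
\frac1{\tau(\omega)}\le\frac2\pi\int_\R\frac{(\re\hat\varrho_\omega(i\nu))^2}{|\hat\varrho_\omega(i\nu)|^2}\,\rd\nu .
\]

Let $\zeta(s)=\mu(s)^{1/2}s^{-1/2}$, with principal square roots. This function is analytic with positive real part on the right half-plane, and it extends continuously to all but finitely many points of the imaginary axis. Since $\mu(i\nu)=i\nu\zeta(i\nu)^2$, the last inequality and~\eqref{eq:laplace} give
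\[
\psi(\omega)\le\frac8\pi\int_\R\frac{\omega^2(\re\zeta)^2(\im\zeta)^2}{|1+\omega^2\zeta^2|^2}\,\rd\nu,\qquad\zeta=\zeta(i\nu).
\]
Points with $\re\zeta=0$ contribute nothing. For $\re\zeta>0$, the substitution $\omega=1/t$ shows that
\[
\int_\R\frac{\omega^2\,\rd\omega}{|1+\omega^2\zeta^2|^2}=\int_\R\frac{\rd t}{|t^2+\zeta^2|^2}=\frac\pi{2|\zeta|^2\re\zeta} .
\]
Tonelli's theorem now gives $\int_\R\psi\le4\int_\R\re\zeta(i\nu)\,\rd\nu$.

A positive harmonic function dominates the Poisson integral of its boundary values. So for $r>0$,
\[
r\zeta(r)\ge\frac1\pi\int_\R\frac{r^2}{r^2+\nu^2}\re\zeta(i\nu)\,\rd\nu .
\]
As $r\to\infty$ the left side tends to $1$. Hence $\int_\R\re\zeta(i\nu)\,\rd\nu\le\pi$, which proves~\eqref{eq:sum}.

\subsection{The bound for general diffusions}

Since $\psi$ is even, rational and integrable, we can write $\psi(\omega)=V(\omega)/|\mathsf q(i\omega)|^2$. Here $\mathsf q$ is a real monic polynomial of degree $k'\le n$ with all roots in the open left half-plane, and $\deg V\le2k'-2$. The phase $\vartheta(\omega)=\arg\mathsf q(i\omega)$ has positive derivative and increases from $-k'\pi/2$ to $k'\pi/2$. For $\phi\in(0,\pi)$, let
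\[
Z_\phi=\{\omega\in\R:\vartheta(\omega)\equiv\phi\bmod\pi\}.
\]
If $\phi\ne\pi/2$, this set has exactly $k'$ points. We need two facts about it.

The first is a finite-dimensional form of Clark's formula~\cite{Clark}: for $\phi\neq\pi/2$,
\begin{equation}\label{eq:clark}
\sum_{\omega\in Z_\phi}\frac{\psi(\omega)}{\vartheta'(\omega)}=\frac1\pi\int_\R\psi\le4 .
\end{equation}
To see this, note that $S(\omega)=|\mathsf q(i\omega)|\sin(\vartheta(\omega)-\phi)$ is a polynomial of degree $k'$ whose roots are the points of $Z_\phi$. On the real line,
\[
\psi\cdot\big(\cot(\vartheta-\phi)+i\big)=\frac{e^{-i\phi}V(\omega)}{\mathsf q(-i\omega)S(\omega)} .
\]
The right side is analytic in the open upper half-plane and is $O(|\omega|^{-2})$. Its real poles are at most simple, with residues $\psi/\vartheta'$. Its principal value integral is therefore $\pi i\sum_{Z_\phi}\psi/\vartheta'$. Taking imaginary parts gives~\eqref{eq:clark}.

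The second is the reactance inequality associated with Foster's theorem~\cite{Foster}:
\begin{equation}\label{eq:foster}
|\omega|\vartheta'(\omega)\ge\tfrac12|\sin2\vartheta(\omega)| .
\end{equation}
Phases add and $|\sin|$ is subadditive, so it suffices to check the real factors of $\mathsf q$. A linear factor gives equality. For a factor $s^2+r_1s+r_0$ with $r_0,r_1>0$, the two sides are $r_1|\omega|(r_0+\omega^2)$ and $r_1|\omega|\,|r_0-\omega^2|$, each divided by $(r_0-\omega^2)^2+r_1^2\omega^2$.

Now change variables from $\omega$ to $\vartheta(\omega)$ modulo $\pi$:
\[
\log\kappa=\int_{1\le|\omega|\le\sqrt\kappa}\frac{\rd\omega}{|\omega|}
=\int_0^\pi\sum_{\substack{\omega\in Z_\phi\\1\le|\omega|\le\sqrt\kappa}}\frac1{|\omega|\vartheta'(\omega)}\,\rd\phi .
\]
The sum is at most $4R$ by~\eqref{eq:psilow} and~\eqref{eq:clark}. It is also at most $2n/|\sin2\phi|$ by~\eqref{eq:foster}. Thus
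\begin{equation}\label{eq:final}
\log\kappa\le4\int_0^{\pi/2}\min\Big\{2R,\frac n{\sin t}\Big\}\,\rd t .
\end{equation}

If $R\ge n$, split the integral at $t=n/(2R)$. This gives $\log\kappa\le4n\log(4eR/n)$, that is, $R\ge n\kappa^{1/(4n)}/(4e)$.

If $R<n$, put $j=\lceil R\rceil\le n$. By~\eqref{eq:half} we have $j\le2R$, and by~\eqref{eq:final} we have $\log\kappa\le4\pi R$. Hence $\Lambda_n(\kappa)\le j\kappa^{1/(4j)}\le2e^\pi R$.

In both cases $R\ge\Lambda_n(\kappa)/50$.

\subsection{The bound for chains}

For a chain, $\Gamma+\Gamma^T=2\gamma e_ne_n^T$, and so
\[
\mu(s)+\mu(-s)=2\gamma\,[(s+\Gamma)^{-1}]_{1n}\,[(-s+\Gamma)^{-1}]_{1n}.
\]
Since $\Gamma$ is tridiagonal, $[(s+\Gamma)^{-1}]_{1n}$ is a nonzero constant divided by $\det(s+\Gamma)$. With $\pb=\det(s+\Gamma)$ and $\pa=\mu\pb$, it follows that
\begin{equation}\label{eq:bezout}
\pa(s)\pb(-s)+\pa(-s)\pb(s)\quad\text{is a nonzero constant.}
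\end{equation}
In particular $\pa/\pb$ is in lowest terms, $\pb(s)$ and $\pb(-s)$ are coprime, and $\pa(0)\pb(0)\ne0$.

The polynomial $\chi_\alpha(s)\pb(-s)+\chi_\alpha(-s)\pb(s)$ equals $\alpha$ times the constant in~\eqref{eq:bezout}. Hence $D$ has no complex root other than $0$. This root is simple. Indeed, the constant coefficient of $\mathcal M_\alpha y$ is $2\alpha\pa(0)y(0)$. Divide this row by $\alpha$ and set $\alpha=0$. The kernel of the resulting matrix is given by $y(0)=0$ and $\pb(s)y(-s)=\pb(-s)y(s)$. The second equation makes $y$ a constant multiple of $\pb$, and the first then forces $y=0$.

So $D(\alpha)$ is a constant multiple of $\alpha$. By~\eqref{eq:cramer}, $\mathcal P(\alpha)=\alpha\tau(\sqrt\alpha)$ is a polynomial of degree at most $n$. By~\eqref{eq:half} and the hypothesis,
\[
\tfrac12\sqrt\alpha\le\mathcal P(\alpha)\le R\sqrt\alpha\qquad\text{on }[1,\kappa].
\]
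Markov's inequality for polynomials gives $|\mathcal P'|\le2n^2R\sqrt\kappa/(\kappa-1)\le4n^2R/\sqrt\kappa$ on this interval. If $n\le\kappa^{1/4}$, evaluate at $\alpha=\sqrt\kappa/n^2$ to obtain
\[
\frac{\kappa^{1/4}}{2n}\le\mathcal P(\alpha)\le\mathcal P(1)+4R\le5R .
\]
If $n>\kappa^{1/4}$, the claim follows from $R\ge\frac12$.\qed

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

It suffices to show that $(1-\cL)C_c^\infty$ is dense in $L^2$. Let $f\in L^2$ be orthogonal to this space. Then $(1-\cL^*)f=0$ in the sense of distributions. Since $[\nabla_j,\mathcal T]=n^{-1/2}\nabla_\theta$, H\"ormander's theorem shows that $f$ is smooth.

Let $H=U-\inf U+|z|^2/2$. Put $\chi_R=\chi(H/R)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Then $\chi_R$ has compact support, $\mathcal T\chi_R=0$, and $|\nabla_j\chi_R|^2\le C/R$. Testing the equation against $\chi_R^2f$ gives
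\[
\|\chi_Rf\|^2+\sum_j\gamma_j\|\nabla_j(\chi_Rf)\|^2=\sum_j\gamma_j\|f\nabla_j\chi_R\|^2\le\frac CR\|f\|^2\sum_j\gamma_j .
\]
Letting $R\to\infty$ shows that $f=0$. The identity $-\ip{\cL u}u=\cD(u)$ holds on $C_c^\infty$ by integration by parts, and it extends to $\operatorname{Dom}\cL$ by closure.\qed

\end{document}
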